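\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\DHN}{\operatorname{DHN}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{On the approximation spaces of deep Heaviside networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

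\begin{document}
\maketitle

\begin{abstract}
We determine which functions deep Heaviside networks (DHNs) approximate at a given rate in the width. For every $f\in L^q([0,1]^d)$, $1\le q<\infty$, the best error is bounded from above and below by a modulus of smoothness based on hyperplane crossings. This identifies the approximation spaces of every order, in every dimension and without logarithmic loss. In the uniform norm, the description holds up to a logarithm, which cannot be removed. For bounded functions of two variables, nine hidden layers attain the same rates as any larger depth, and the description holds with the total number of neurons in place of the width.
\end{abstract}

\section{Introduction}

A neuron with the Heaviside activation function
\[ \sigma_0(x)=\I(x\ge 0) \]
reports on which side of a hyperplane its input lies. A deep Heaviside network (DHN), or linear threshold network, consists of several layers of such neurons. Its first hidden layer cuts the domain into cells, and the later layers can only assign values to these cells \cite{KCB}. The central question about its expressivity is therefore how well a given function can be resolved by $p$ freely chosen hyperplanes.

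Kong, Chen, Langer and Schmidt-Hieber \cite{KCLS} approach this question by restricting the network to a line segment, on which it has at most $p+1$ pieces. The resulting lower bound is exact for ridge functions, and it has the right order for each Lipschitz function \cite[Theorem 1 and Proposition 2]{KCLS}. They then turn to augmented architectures, and leave open whether plain DHNs gain from large depth. For general targets, the segment bound can be far from the truth. Place $n$ cones of height one in the unit square, on discs chosen so that no line meets three of them. The segment bound is $O(1/p)$ uniformly in $n$, but the uniform error is $1/2$ as long as $p<n/2$.

A full answer is a description of the \emph{approximation spaces}, that is, of all functions that can be approximated at a prescribed rate. This requires a direct (Jackson) theorem and a matching inverse theorem. For $d=1$, DHNs are step functions with free knots, and such theorems are classical. Kahane \cite{Kahane} showed that a continuous function has uniform error $O(1/p)$ exactly when it has bounded variation, and Petrushev \cite{Petrushev} described free-knot approximation in $L^q$ by Besov spaces; see \cite{DeVore}. For deep ReLU networks, approximation spaces were studied in \cite{GKNV,DHP}. The known embeddings to and from Besov spaces do not match. Inverse theorems without loss of smoothness are available for shallow networks on the sphere with prescribed hidden parameters \cite{LMSX}. We are not aware of an earlier description of the approximation spaces of a class of deep networks in dimension $d\ge2$.

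This article gives such a description for DHNs. We introduce the \emph{crossing modulus} of a function. It is the largest change that the function undergoes under a measure preserving perturbation of the domain, subject to the condition that no single hyperplane accounts for more than a fraction $t$ of this change. Our main result, Theorem~\ref{thm_main}, bounds the error of every $f\in L^q$ from both sides by this modulus (Section~\ref{sec_main}). It requires no smoothness of $f$, covers arbitrarily fast polynomial rates, and its constants are polynomial in $d$. It extends to networks with piecewise polynomial output. We then treat the uniform norm and a multivariate version of Kahane's theorem (Section~\ref{sec_uniform}), and determine how much depth these rates require (Section~\ref{sec_depth}). As an application, we show that a saddle-shaped decision boundary is approximated strictly faster than a convex one (Section~\ref{sec_saddle}). Table~\ref{tab} lists the results.

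Crossing numbers come from computational geometry \cite{CW}. So does the strategy of solving a fractional covering problem and rounding the solution with an $\varepsilon$-net \cite{HW,BG}, which we follow in the uniform norm. That strategy loses a logarithm. The main step of this article is a rounding argument in $L^q$ that avoids the loss. It uses the volumetric Helly theorem \cite{BKP,Naszodi}, in the spirit of the sampling arguments of \cite{CS94}.

\begin{table}[t]
\caption{\textbf{Overview of the results.} $E_p$ is the best error with $p$ neurons in the first hidden layer, $\omega$ is the crossing modulus and $V$ is the crossing variation.}\label{tab}
\centering\smallskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c||c|c|}
\hline
Setting & Result & Statement\\ \hline\hline
$L^q$, $q<\infty$, any $\alpha>0$ & $E_p(f)_q\lesssim p^{-\alpha}\iff\omega(f,t)_q\lesssim t^\alpha$ & Corollary~\ref{cor_spaces}\\ \hline
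$L^q$, $q<\infty$, $V(f)\le1$ & $E_p(f)_q\lesssim 1/p$ & Theorem~\ref{thm_var}\\ \hline
$f$ continuous, $V(f)\le 1$ & $\frac{\log p}{p\log\log p}\lesssim\sup_f E_p(f)_\infty\lesssim\frac{\log p}{p}$ & Theorem~\ref{thm_var}\\ \hline
sufficient depth at width $O(p)$ & $9$ for $d=2$, and $15p^{d-2}$ for $d\ge3$ & Theorem~\ref{thm_depth}\\ \hline
\end{tabular}
\end{table}

\textit{Notation}: We set $Q:=[0,1]^d$ and $[n]:=\{1,\ldots,n\}$. Lebesgue measure is $\lambda$, and $\|\cdot\|_q$ is the norm of $L^q(Q)$ for $q<\infty$, while $\|f\|_\infty:=\sup_Q|f|$. All functions are Borel. The indicator of a statement is $\I(\cdot)$. We write $\log$ for the logarithm to base two and $\ln$ for the natural one. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the asymptotic variable, and $a\asymp b$ means $a\lesssim b\lesssim a$. These symbols never hide logarithms.

\section{Direct and inverse theorems}\label{sec_main}

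\subsection{Mathematical definition}

As in \cite{KCLS}, the class $\DHN(L,\bm p)$ with $\bm p=(d,p_1,\ldots,p_L,1)$ consists of the functions
\[ g(\bx)=W_L\bm g^{(L)}(\bx)-b_L,\qquad \bm g^{(\ell)}(\bx)=\sigma_0\big(W_{\ell-1}\bm g^{(\ell-1)}(\bx)-\bm b_{\ell-1}\big)\in\{0,1\}^{p_\ell},\qquad \bm g^{(0)}(\bx)=\bx, \]
with arbitrary real parameters. The depth is $L$ and the width is $\max_\ell p_\ell$. For $1\le q\le\infty$, let
\[ E_p(f)_q:=\inf\big\{\|f-g\|_q:\ g\in\DHN(L,\bm p),\ p_1=p,\ L\text{ and }p_2,\ldots,p_L\text{ arbitrary}\big\}. \]
Section~\ref{sec_depth} shows that for bounded $f$, polynomial rates are unchanged if all layers have width $p$.

A \emph{halfspace} is a set $H=\{\bx:\bw^\top\bx\ge b\}$. We put $\delta_H(\bx,\by):=1$ if $H$ \emph{separates} $\bx$ and $\by$, meaning that it contains exactly one of them, and $\delta_H(\bx,\by):=0$ otherwise. The \emph{cells} of a list $S$ of halfspaces are the maximal subsets of $Q$ in which no two points are separated by a member of $S$. Cells are convex, and $p$ halfspaces have at most $\sum_{i\le d}\binom pi$ cells. One neuron in the second layer can compute the indicator of any cell. Hence the competitors in the definition of $E_p$ are exactly the functions that are constant on the cells of some $p$ halfspaces.

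\begin{definition}[Crossing modulus]\label{def_mod}
Let $1\le q<\infty$, $f\in L^q(Q)$ and $t>0$. We define
\[ \omega(f,t)_q:=\sup\big(\E|f(\bX)-f(\bY)|^q\big)^{1/q}. \]
The supremum runs over all random pairs $(\bX,\bY)$ such that $\bX$ and $\bY$ are each uniformly distributed on $Q$ and
\begin{equation}\label{admissible}
\E\big[|f(\bX)-f(\bY)|^q\,\delta_H(\bX,\bY)\big]\le t\,\E|f(\bX)-f(\bY)|^q\qquad\text{for every halfspace }H.
\end{equation}
\end{definition}

The classical modulus of continuity compares $f(\bx)$ with $f(\bx+\mathbf h)$ for a short vector $\mathbf h$. In Definition~\ref{def_mod}, the displacement may be long, random and dependent on the position. Its size is measured by how often a fixed hyperplane notices it. The function $t\mapsto\omega(f,t)_q$ is non-decreasing and at most $2\|f\|_q$. To bound it from below, one exhibits a pair $(\bX,\bY)$. To bound it from above, one averages \eqref{admissible} over a suitable distribution of halfspaces. Both steps are carried out for the examples of Section~\ref{sec_saddle}.

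\subsection{Characterization of the approximation spaces}

\begin{theorem}\label{thm_main}
There is a universal constant $C$ such that, with $\kappa_d:=Cd^2\log(2d)$, the following holds. For all $d,p\ge1$, all $1\le q<\infty$ and all $f\in L^q(Q)$,
\[ \frac14\,\omega\Big(f,\frac1{2p}\Big)_q\ \le\ E_p(f)_q\ \le\ \bigg(6\sum_{j=0}^\infty e^{-2^j}\,\omega\Big(f,\frac{4^j\kappa_d}{p}\Big)_q^q\bigg)^{1/q}. \]
\end{theorem}

The weights $e^{-2^j}$ decay faster than every power of $4^{-j}$. In particular,
\[ E_p(f)_q\asymp\omega(f,1/p)_q\qquad\text{whenever}\qquad\omega(f,2t)_q\lesssim\omega(f,t)_q . \]
For $\alpha>0$ and $0<\theta\le\infty$, the approximation space $\mathcal A^\alpha_\theta(L^q)$ consists of those $f\in L^q(Q)$ for which $(2^{i\alpha}E_{2^i}(f)_q)_{i\ge0}\in\ell^\theta$.

\begin{corollary}\label{cor_spaces}
For all $d\ge1$, $1\le q<\infty$, $\alpha>0$ and $0<\theta\le\infty$,
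\[ \mathcal A^\alpha_\theta(L^q)=\Big\{f\in L^q(Q):\ \big(2^{i\alpha}\omega(f,2^{-i})_q\big)_{i\ge0}\in\ell^\theta\Big\}. \]
In particular, $E_p(f)_q\lesssim p^{-\alpha}$ if and only if $\omega(f,t)_q\lesssim t^\alpha$.
\end{corollary}

Appendix~\ref{app_main} contains the proofs. The lower bound is a union bound. For the upper bound, a minimax argument turns the modulus into a distribution on halfspaces, from which we draw the first layer independently. The probability of being separated defines a distance between points. After $p$ draws, the $\varepsilon$-net theorem only guarantees that cells have diameter $O(\log(p)/p)$ in this distance. We show that most of the \emph{volume} of the cell of any fixed point lies within distance $O(1/p)$ of that point, with exponential tails. The reason is that the volume of a convex cell is determined, up to a constant, by $2d$ of its facets.

\subsection{Piecewise polynomial outputs}

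The shortcut networks of \cite{KCB}, discussed in \cite[Section 6]{KCLS}, have the output $(A\bx+\bm b)^\top\bm g^{(L)}(\bx)$. They represent exactly the functions that are affine on the cells of the first layer. More generally, let $E_p^{r}(f)_q$ be the best error among functions that are polynomials of degree at most $r$ on the cells of some $p$ halfspaces. With $m:=\binom{d+r}{r}$, define
\begin{equation}\label{Dr}
D_r(\bx_0,\ldots,\bx_m):=\inf_{\deg P\le r}\ \sum_{i=0}^m|f(\bx_i)-P(\bx_i)|^q .
\end{equation}
For a tuple of points, let $\delta_H:=1$ if $H$ separates two of them, and $\delta_H:=0$ otherwise. Define $\omega_r(f,t)_q$ as the supremum of $(\E D_r)^{1/q}$ over all random tuples $(\bX_0,\ldots,\bX_m)$ with uniform marginals such that $\E[D_r\delta_H]\le t\,\E D_r$ for every halfspace $H$.

\begin{theorem}\label{thm_poly}
Let $1\le q<\infty$ and $r\ge0$. There is a constant $C$, depending only on $d,r,q$, such that for all $f\in L^q(Q)$ and $p\ge1$,
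\[ C^{-1}\omega_r\Big(f,\frac1{2p}\Big)_q\le E^r_p(f)_q\le C\bigg(\sum_{j=0}^\infty e^{-2^j}\omega_r\Big(f,\frac{4^jC}{p}\Big)^q_q\bigg)^{1/q}. \]
Consequently, Corollary~\ref{cor_spaces} also holds for $E_p^r$ and $\omega_r$.
\end{theorem}

\section{Uniform approximation}\label{sec_uniform}

\subsection{Mathematical definition}

The \emph{crossing number} of a finite list $\Gamma=((\bx_i,\by_i))_{i\in[n]}$ of pairs in $Q$ is
\[ \operatorname{cr}(\Gamma):=\max_H\sum_{i=1}^n\delta_H(\bx_i,\by_i). \]

\begin{definition}[Uniform modulus, crossing variation]
For $f:Q\to\R$, let
\[ \omega(f,t)_\infty:=\sup_{\Gamma:\ \operatorname{cr}(\Gamma)\le tn}\ \min_{i\in[n]}|f(\bx_i)-f(\by_i)|,\qquad V(f):=\sup_{\Gamma:\ \operatorname{cr}(\Gamma)\ge1}\frac{\sum_{i=1}^n|f(\bx_i)-f(\by_i)|}{\operatorname{cr}(\Gamma)} . \]
\end{definition}

For continuous functions of one variable, $V$ is the total variation. In the plane, it is a variant of the variation that Ashton and Doust \cite{AD} introduced in operator theory, with lists of pairs in place of curves. If $\mu$ is a finite measure on halfspaces with total mass $\|\mu\|$, then the definition gives
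\begin{equation}\label{crofton}
|f(\bx)-f(\by)|\le\int\delta_H(\bx,\by)\,d\mu(H)\ \text{ for all }\bx,\by\quad\Longrightarrow\quad V(f)\le\|\mu\| .
\end{equation}
Thus $V$ is finite for Lipschitz functions, for indicators of polytopes, and for the infinitely wide shallow networks $f(\bx)=\int\I(\bx\in H)\,d\nu(H)$, with $\nu$ a finite signed measure, that underlie Barron's theorem \cite{Barron}. Finiteness of $V$ is preserved under sums, products, maxima and composition with a Lipschitz outer function.

\subsection{Bounds on the approximation error}

\begin{theorem}\label{thm_uniform}
There is a universal constant $C$ such that for all $d,p\ge1$ and all continuous $f:Q\to\R$,
\[ \frac12\,\omega\Big(f,\frac1{2p}\Big)_\infty\le E_p(f)_\infty\le\frac12\,\omega\Big(f,\frac{Cd\log(2p)}p\Big)_\infty . \]
\end{theorem}

\begin{theorem}\label{thm_var}
There are universal constants $c,C>0$, and constants $C_q$ depending only on $q$, with the following properties.
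\begin{enumerate}[label=(\roman*)]
\item If $V(f)<\infty$ and $1\le q<\infty$, then $E_p(f)_q\le C_q\kappa_dV(f)/p$.
\item If $f$ is continuous, then
\[ \liminf_{p\to\infty}\,pE_p(f)_\infty\ge\frac{V(f)}2\qquad\text{and}\qquad E_p(f)_\infty\le Cd\,V(f)\,\frac{\log(2p)}p . \]
\item If $d\ge2$ and $p$ is sufficiently large, then some continuous $f$ with $V(f)\le1$ satisfies
\[ E_p(f)_\infty\ge\frac{c\log p}{p\log\log p}. \]
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app_uniform}. Part (ii) extends Kahane's theorem up to a logarithm. By part (iii), this logarithm and the one in Theorem~\ref{thm_uniform} are necessary up to a factor $\log\log p$. The absence of logarithms in Theorem~\ref{thm_main} is therefore special to $q<\infty$.

Part (i) can be compared with shallow networks. On the functions $\int\I(\bx\in H)\,d\nu(H)$ with $\|\nu\|\le1$, one hidden layer of width $p$ has worst-case $L^2$-error $p^{-1/2-1/(2d)}$, up to logarithmic factors \cite{Siegel}. Further layers improve the exponent to $1$ in every dimension.

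\section{Bounds on the depth}\label{sec_depth}

So far, the later layers were unrestricted. We now bound their size.

\begin{theorem}\label{thm_depth}
There is a universal constant $C$ with the following property. Let $d,p\ge2$ and $K\ge1$ be integers, and let $g$ be any DHN with $p$ neurons in its first hidden layer. Then there is a DHN $h$ of width at most $CKp$ and depth at most $15p^{d-2}$ such that
\[ \|g-h\|_\infty\le p^{-K}\|g\|_\infty . \]
For $d=2$, depth $9$ suffices.
\end{theorem}

The construction is given in Appendix~\ref{app_depth}. It names each cell by the perfect hashing scheme of \cite{Pagh}. It then stores $\log p$ bits per weight, an idea that goes back to Lupanov's work on threshold circuits \cite{Lupanov}.

\begin{corollary}\label{cor_depth}
Let $d\ge2$, $1\le q<\infty$ and $\alpha>0$. For bounded $f$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
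\item $\omega(f,t)_q\lesssim t^\alpha$.
\item DHNs of width at most $p$ and depth at most $15p^{d-2}$ approximate $f$ with $L^q$-error $\lesssim p^{-\alpha}$.
\end{enumerate}
For $d=2$, they are also equivalent to each of the following.
\begin{enumerate}[label=(\alph*),start=3]
\item DHNs with at most $N$ neurons and arbitrary depth approximate $f$ with $L^q$-error $\lesssim N^{-\alpha}$.
\item DHNs with at most $N$ neurons and depth at most $9$ approximate $f$ with $L^q$-error $\lesssim N^{-\alpha}$.
\end{enumerate}
\end{corollary}

For $d\ge3$, a depth of nearly this order is needed if the rate is to hold uniformly over a class. Functions in the unit Lipschitz ball have $V(f)\le d$, and a regular grid approximates them uniformly at rate $1/p$. On the other hand, \cite[Theorem 6 and Proposition 7]{KCLS} show that the worst-case uniform error at width $p$ and depth $L$ is $\gtrsim(Lp^2\log(Lp))^{-1/d}$. The rate $1/p$ thus forces $L\gtrsim p^{d-2}/\log p$.

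For polynomial approximation rates at a given width, this answers the question about depth in \cite[Section 2.2]{KCLS}. With two inputs, no bounded function benefits from more than nine hidden layers. With three or more inputs, depth keeps helping up to about $p^{d-2}$ layers, and no bounded function benefits beyond that point.

\section{Application to curved decision boundaries}\label{sec_saddle}

The crossing modulus can be computed in examples where the answer is hard to guess. We work on $[-1,1]^3$, which is an affine copy of $Q$, and consider the classifiers
\[ f_1(\bx):=\I\big(4x_3\ge x_1^2+x_2^2\big),\qquad f_2(\bx):=\I\big(2x_3\ge x_1x_2\big). \]
The decision boundary of $f_1$ is a paraboloid and that of $f_2$ is a saddle.

\begin{proposition}\label{prop_saddle}
As $t\to0$, we have $\omega(f_1,t)_1\asymp t$ and $\omega(f_2,t)_1\asymp t/\log(1/t)$. Consequently,
\[ E_p(f_1)_1\asymp\frac1p,\qquad E_p(f_2)_1\asymp\frac1{p\log p}. \]
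\end{proposition}

The proof is in Appendix~\ref{app_saddle}. A tangent plane of the saddle stays within $\varepsilon$ of the surface on a set of area $\asymp\varepsilon\log(1/\varepsilon)$, compared with $\asymp\varepsilon$ for the paraboloid. Theorem~\ref{thm_main} converts this gain into a network. Rounding by the $\varepsilon$-net theorem would cancel it.

Both classifiers arise from a halfspace, which has error zero, by a volume preserving polynomial change of variables. Local Besov regularity is invariant under such changes. This explains why the classical scales of smoothness have to be replaced by a notion that refers to hyperplanes.

\section{Discussion}

The approximation rate of a DHN is governed, function by function, by one geometric quantity. The results have several limitations. For $d\ge3$, complexity is measured by the width, and we do not describe the spaces defined by the total number of neurons or parameters. The sizes of the weights are not controlled. The Helly argument uses Lebesgue measure, and we do not know whether Theorem~\ref{thm_main} holds for arbitrary input distributions. In the uniform norm, a factor $\log\log p$ remains between parts (ii) and (iii) of Theorem~\ref{thm_var}.

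With the skip connections and linear neurons of \cite{KCLS}, later hyperplanes depend on earlier bits. The choice of hyperplanes then has no evident convex relaxation, and the approximation spaces of these architectures remain to be found.

\appendix

\section{Proofs of Section \ref{sec_main}}\label{app_main}

We prove one statement that covers all polynomial degrees. Fix $m\ge1$. Let $D:Q^{m+1}\to[0,\infty)$ be symmetric, vanish at the tuples $(\bx,\ldots,\bx)$, and satisfy $D(\bx_0,\ldots,\bx_m)\le\sum_iG(\bx_i)$ for some non-negative $G\in L^1(Q)$. Let $\Omega(t)$ be the supremum of $\int D\,d\pi$ over all measures $\pi$ on $Q^{m+1}$ whose marginals equal $\lambda$ and which satisfy
\begin{equation}\label{adm2}
\int D\,\delta_H\,d\pi\le t\int D\,d\pi\qquad\text{for every halfspace }H.
\end{equation}
The supremum is unchanged if the marginals are only required to be at most $\lambda$. Indeed, one can average $\pi$ over permutations of the coordinates and then add the missing mass on the diagonal. Neither operation changes the integrals in \eqref{adm2}.

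For a list $S$ of halfspaces, let $C_S(\bx)$ be the cell containing $\bx$, and set
\[ k_S(\bx_0,\ldots,\bx_m):=\sum_{C\text{ cell of }S,\ \lambda(C)>0}\lambda(C)^{-m}\,\I(\bx_0,\ldots,\bx_m\in C). \]
This is the joint density of a uniform point and $m$ further points drawn independently and uniformly from its cell.

\begin{proposition}\label{prop_general}
Let $h_d$ be the constant of Lemma~\ref{lem_helly}, and put $K:=m(2d+1)h_d$ and $\kappa:=16m(2d+1)(1+\ln K)$. Then, for all $p\ge1$,
\[ \inf_{|S|=p}\int D\,k_S\le6\sum_{j=0}^\infty e^{-2^j}\,\Omega\Big(\frac{4^j\kappa}p\Big). \]
\end{proposition}

The proof rests on two lemmas. For a probability measure $\mu$ on halfspaces, write $\rho_\mu:=\int\delta_H\,d\mu(H)$, both for pairs and for tuples. For $R>0$, let $\cK_R$ be the set of functions $k:Q^{m+1}\to[0,R]$ whose $m+1$ marginal densities are at most $1$ almost everywhere.

\begin{lemma}\label{lem_minimax}
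For all $t,R,\eta>0$, there is a finitely supported probability measure $\mu$ on halfspaces such that
\[ \int D\,k\,\I(\rho_\mu\le t/2)\le2\big(\Omega(t)+\eta\big)\qquad\text{for all }k\in\cK_R . \]
\end{lemma}

\begin{proof}
The set $\cK_R$ is convex and weak$^*$ compact in $L^\infty(Q^{m+1})$. Since $D$ is integrable, the linear functionals $\Phi_H(k):=\int D\,(1-\delta_H/t)\,k$ are weak$^*$ continuous. If the measure with density $k$ satisfies \eqref{adm2}, then $\Phi_H(k)\le\int Dk\le\Omega(t)$ for every $H$. Otherwise, $\Phi_H(k)<0$ for some $H$. The open sets $\{\Phi_H<\Omega(t)+\eta\}$ therefore cover $\cK_R$. Choose a finite subcover, indexed by $H_1,\ldots,H_n$.

The image of $\cK_R$ under $(\Phi_{H_1},\ldots,\Phi_{H_n})$ is convex and disjoint from $[\Omega(t)+\eta,\infty)^n$. A separating functional has non-negative coefficients. After normalization, these define a probability measure $\mu$ on $\{H_1,\ldots,H_n\}$ with
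\[ \int D\,(1-\rho_\mu/t)\,k\le\Omega(t)+\eta\qquad\text{for all }k\in\cK_R . \]
Apply this inequality to $k\,\I(\rho_\mu\le t/2)$, which also belongs to $\cK_R$.
\end{proof}

\begin{lemma}\label{lem_volume}
Let $\mu$ be a finitely supported probability measure on halfspaces, and let $S$ consist of $(2d+1)n$ independent draws from $\mu$. With the convention $0/0=0$, for every $\bx\in Q$ and $s>0$,
\begin{equation}\label{volume}
\E\,\frac{\lambda\big(\{\by\in C_S(\bx):\rho_\mu(\bx,\by)>s\}\big)}{\lambda(C_S(\bx))}\le(2d+1)\,h_d\,e^{-ns}.
\end{equation}
Moreover, every marginal density of $\I(\rho_\mu>s)\,\E k_S$ is at most $Ke^{-ns/m}$.
\end{lemma}

\begin{proof}
Split $S$ into $2d+1$ blocks of size $n$, and let $S^{-i}$ be $S$ without the $i$-th block. Each member of $S$ contributes one convex set to the intersection that defines $C_S(\bx)$, namely the part of $Q$ on the same side as $\bx$. Suppose that $\lambda(C_S(\bx))>0$. By Lemma~\ref{lem_helly}, at most $2d$ of these sets already have an intersection of volume at most $h_d\lambda(C_S(\bx))$. Some block $i$ contributes none of them, and then $\lambda(C_{S^{-i}}(\bx))\le h_d\lambda(C_S(\bx))$. With $F:=\{\by:\rho_\mu(\bx,\by)>s\}$, we obtain
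\[ \frac{\lambda(C_S(\bx)\cap F)}{\lambda(C_S(\bx))}\le h_d\sum_{i=1}^{2d+1}\frac{\lambda(C_S(\bx)\cap F)}{\lambda(C_{S^{-i}}(\bx))}. \]
Given $S^{-i}$, a point of $C_{S^{-i}}(\bx)\cap F$ stays in $C_S(\bx)$ with probability at most $e^{-ns}$. Each fraction on the right therefore has expectation at most $e^{-ns}$. This proves \eqref{volume}.

If $\rho_\mu(\bx_0,\ldots,\bx_m)>s$, then $\rho_\mu(\bx_0,\bx_i)>s/m$ for some $i\in[m]$. A union bound and \eqref{volume} give the second claim for the marginal of $\bx_0$. The other marginals are equal to it by symmetry.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_general}]
Put $t_j:=4^j\kappa/p$. If $p<2d+1$, then $t_0\ge1$ and \eqref{adm2} is vacuous. In this case, $\int Dk_S\le\Omega(t_0)$ for every $S$, which suffices. Otherwise, let $n:=\lfloor p/(2d+1)\rfloor\ge p/(4d+2)$, so that
\begin{equation}\label{nt}
nt_0/m\ge8(1+\ln K).
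\end{equation}
Let $J$ be the smallest index with $t_J\ge2$. Set $\varepsilon_0:=1$ and $\varepsilon_j:=e^{-2^j}$ for $j\ge1$. Fix $v,\eta>0$ and put $R:=v^{-m}/\varepsilon_J$.

\medskip\noindent\textbf{Step 1}: Drawing the halfspaces.
For $0\le j\le J$, let $\mu_j$ be the measure given by Lemma~\ref{lem_minimax} for $(t_j,R,\eta)$. Let $\mu$ be the probability measure proportional to $\sum_{j\le J}2^{-j-1}\mu_j$. Then $\mu\ge2^{-j-1}\mu_j$ for all $j\le J$. Draw $S$ as in Lemma~\ref{lem_volume}. By repeating halfspaces, we may regard it as a list of length $p$. Let $k_S^v$ be the part of $k_S$ that comes from cells of volume at least $v$. Then $k_S^v\le v^{-m}$.

\medskip\noindent\textbf{Step 2}: The large cells.
Let $B_j$ be the set of tuples for which $j$ is the smallest index with $\rho_{\mu_j}\le t_j/2$. Since $t_J\ge2$, the sets $B_0,\ldots,B_J$ partition $Q^{m+1}$. On $B_j$ with $j\ge1$,
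\[ \rho_\mu\ge2^{-j}\rho_{\mu_{j-1}}>2^{-j-1}t_{j-1}=2^jt_0/8 . \]
By Lemma~\ref{lem_volume} and \eqref{nt}, the marginals of $\I_{B_j}\E k_S$ are at most $K\exp(-2^j(1+\ln K))\le\varepsilon_j$. For $j=0$ they are at most $1=\varepsilon_0$. Hence $\varepsilon_j^{-1}\I_{B_j}\E k^v_S\in\cK_R$ for all $j\le J$. This function vanishes outside $\{\rho_{\mu_j}\le t_j/2\}$, and Lemma~\ref{lem_minimax} yields
\[ \E\int D\,k^v_S=\sum_{j=0}^J\int_{B_j}D\,\E k_S^v\le\sum_{j=0}^J2\varepsilon_j\big(\Omega(t_j)+\eta\big). \]

\medskip\noindent\textbf{Step 3}: The small cells.
For every $S$, the cells of volume less than $v$ have total volume at most $2^pv$. Therefore,
\[ \int D\,(k_S-k_S^v)\le(m+1)\sup_{\lambda(B)\le2^pv}\int_BG . \]
The right-hand side does not depend on $S$ and tends to zero with $v$. The infimum in the proposition is at most the sum of the last two bounds. Let $v,\eta\to0$ and use $2\varepsilon_j\le6e^{-2^j}$.
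\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $g$ be constant on the cells of $p$ halfspaces, and let $(\bX,\bY)$ satisfy \eqref{admissible} with $t=1/(2p)$. Summing \eqref{admissible} over these halfspaces shows that at least half of $\E|f(\bX)-f(\bY)|^q$ comes from the event that $\bX$ and $\bY$ share a cell. On this event, $g(\bX)=g(\bY)$. By Minkowski's inequality,
\[ 2^{-1/q}\big(\E|f(\bX)-f(\bY)|^q\big)^{1/q}\le\big(\E|(f-g)(\bX)-(f-g)(\bY)|^q\big)^{1/q}\le2\|f-g\|_q . \]
This is the lower bound.

For the upper bound, take $m=1$ and $D(\bx,\by)=|f(\bx)-f(\by)|^q$, so that $\Omega(t)=\omega(f,t)_q^q$. Let $g$ be the average of $f$ on each cell of $S$ that has positive volume, and zero elsewhere. Jensen's inequality gives $\|f-g\|_q^q\le\int Dk_S$. Proposition~\ref{prop_general} applies, and $\kappa\le Cd^2\log(2d)$ because $\ln h_d\lesssim d\log(2d)$.
\end{proof}

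\begin{proof}[Proof of Corollary \ref{cor_spaces}]
Put $w_i:=2^{i\alpha}\omega(f,2^{-i})_q$ for $i\in\mathbb Z$. Since $w_i\le2^{i\alpha+1}\|f\|_q$, the part of this sequence with $i\le0$ always lies in $\ell^\theta$. Choose an integer $b$ with $\kappa_d\le2^b$. For $i\ge0$, Theorem~\ref{thm_main} gives
\[ 2^{-\alpha-2}\,w_{i+1}\le2^{i\alpha}E_{2^i}(f)_q\le6\sum_{j\ge0}e^{-2^j/q}\,2^{(2j+b)\alpha}\,w_{i-2j-b}. \]
The coefficients on the right lie in $\ell^{\min(1,\theta)}$. Convolution with them is therefore bounded on $\ell^\theta(\mathbb Z)$. The last statement is the case $\theta=\infty$, combined with monotonicity in $p$ and $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_poly}]
Take $D=D_r$ from \eqref{Dr} and $G=|f|^q$. Let $g$ be a piecewise polynomial on the cells of $p$ halfspaces. For tuples within one cell, $D_r\le\sum_i|f-g|^q(\bx_i)$. The union bound used above gives $\frac12\omega_r(f,1/(2p))_q^q\le(m+1)\|f-g\|_q^q$.

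The upper bound follows from Proposition~\ref{prop_general} once we show that every cell $C$ of positive volume satisfies
\begin{equation}\label{whitney}
\inf_{\deg P\le r}\int_C|f-P|^q\le C'\lambda(C)^{-m}\int_{C^{m+1}}D_r
\end{equation}
with $C'=C'(d,r,q)$. This inequality is affine invariant. By John's theorem, we may assume that $C$ contains the open unit ball and lies in the closed ball of radius $d$. Fix $m$ points in the open unit ball at which interpolation by polynomials of degree at most $r$ is uniquely solvable. By continuity, there are small balls $U_1,\ldots,U_m$ around them, contained in the unit ball, and a constant $A\ge1$ with the following property. For all nodes $\bx_i\in U_i$, the Lagrange polynomials $\ell_1,\ldots,\ell_m$ exist and are bounded by $A$ on the ball of radius $d$.

Let $P^*$ interpolate $f$ at such nodes. For every polynomial $P$ of degree at most $r$,
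\[ (f-P^*)(\bx_0)=(f-P)(\bx_0)-\sum_{i=1}^m\ell_i(\bx_0)\,(f-P)(\bx_i). \]
Hence $|f-P^*|^q(\bx_0)\le(A(m+1))^qD_r(\bx_0,\ldots,\bx_m)$ for $\bx_0\in C$. Integrating over $C\times U_1\times\cdots\times U_m$ proves \eqref{whitney}, since $\lambda(U_i)/\lambda(C)$ is bounded below in terms of $d$ and $r$. The proof of Corollary~\ref{cor_spaces} then carries over with different constants.
\end{proof}

\section{Proofs of Section \ref{sec_uniform}}\label{app_uniform}

\subsection{Proof of Theorem \ref{thm_uniform}}

If $\operatorname{cr}(\Gamma)\le n/(2p)$, then any $p$ halfspaces leave some pair of $\Gamma$ in one cell. This gives the lower bound.

For the upper bound, put $t:=Cd\log(2p)/p$ with $C\ge1$ large. Call a pair \emph{bad} if $|f(\bx)-f(\by)|>\omega(f,t)_\infty$. It suffices to find $p$ halfspaces that separate all bad pairs, since we can then use the midpoint of the range of $f$ on each cell. There are no bad pairs if $t\ge1$, so assume that $t<1$.

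Let $F$ be a finite non-empty set of bad pairs. By the definition of the modulus, for every probability vector on $F$ with rational entries, some halfspace separates pairs of total mass greater than $t$. Halfspaces induce only finitely many separation patterns on $F$. Von Neumann's minimax theorem therefore gives a finitely supported $\mu$ with $\rho_\mu\ge t$ on $F$. On any $n\ge d$ halfspaces, the sets $\{H:\delta_H(\bx,\by)=1\}$ have at most $(en/d)^{2d}$ traces, one for each pair of cells. Their VC dimension is thus at most $10d$. By Lemma~\ref{lem_net}, if $C$ is large enough, then $p$ halfspaces separate all pairs in $F$.

Apply this to an increasing sequence of finite sets whose union is dense in the set of bad pairs. The hyperplanes can be taken to meet $Q$, so their normalized parameters range over a compact set. Passing to a convergent subsequence, we obtain non-constant affine functions $a_1,\ldots,a_p$ such that
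\begin{equation}\label{closed}
\min_{i\in[p]}a_i(\bx)a_i(\by)\le0\qquad\text{for every bad pair }(\bx,\by).
\end{equation}
Choose $\bz\in Q$ at which no $a_i$ vanishes, and change signs so that $a_i(\bz)>0$ for all $i$. Suppose that a bad pair lies in one cell of the halfspaces $\{a_i\ge0\}$. Move both points slightly towards $\bz$. The pair stays bad by continuity, and all products $a_i(\bx)a_i(\by)$ become positive. This contradicts \eqref{closed}. \qed

\subsection{Proof of Theorem \ref{thm_var}}

\textbf{(i)} The function $f$ is bounded. Let $(\bX,\bY)$ satisfy \eqref{admissible}, put $\Delta:=|f(\bX)-f(\bY)|$, and assume that $\E\Delta^q>0$. Let $\nu$ be the probability measure with density $\Delta^q/\E\Delta^q$ with respect to the law of $(\bX,\bY)$. Let $\Gamma_n$ consist of $n$ independent pairs with law $\nu$. The sets $\{\delta_H=1\}$ form a VC class, and each has $\nu$-measure at most $t$. The uniform law of large numbers gives $\limsup_n\operatorname{cr}(\Gamma_n)/n\le t$ almost surely. By Jensen's inequality and the definition of $V$,
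\[ (\E\Delta^q)^{1/q}\le\frac{\E\Delta^{q+1}}{\E\Delta^q}=\lim_{n\to\infty}\frac1n\sum_{(\bx,\by)\in\Gamma_n}|f(\bx)-f(\by)|\le tV(f). \]
Hence $\omega(f,t)_q\le tV(f)$, and Theorem~\ref{thm_main} applies.

\medskip\noindent
\textbf{(ii)} A minimum is at most an average, so $\omega(f,t)_\infty\le tV(f)$. The second inequality thus follows from Theorem~\ref{thm_uniform}.

For the first one, fix a list $\Gamma$ of $n$ pairs and let $\Sigma:=\sum_i|f(\bx_i)-f(\by_i)|$. Let $\varepsilon>2E_p(f)_\infty$. By the intermediate value theorem, the segment from $\bx_i$ to $\by_i$ contains $\lfloor|f(\bx_i)-f(\by_i)|/\varepsilon\rfloor$ consecutive subsegments across which $f$ changes by exactly $\varepsilon$. A network with error below $\varepsilon/2$ has to separate the endpoints of each of them. One halfspace does so for at most one subsegment of the $i$-th segment, and only if it separates $\bx_i$ and $\by_i$. Therefore $p\operatorname{cr}(\Gamma)\ge\Sigma/\varepsilon-n$, which gives
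\[ E_p(f)_\infty\ge\frac{\Sigma}{2(p\operatorname{cr}(\Gamma)+n)} . \]
For $n=1$, this is the explicit lower bound in \cite[Section 2.2]{KCLS}. Multiply by $p$, let $p\to\infty$, and take the supremum over $\Gamma$.

\medskip\noindent
\textbf{(iii)} We use the following lemma, which is proved in the next subsection.

\begin{lemma}\label{lem_lines}
Let $p$ be sufficiently large and $k:=\lfloor\ln p/(10\ln\ln p)\rfloor$. There are a finite set $Z\subset\R^2$ and a set $A$ of at most $2\cdot10^4p$ lines such that every point of $Z$ lies on at least $k$ lines of $A$, but no $p$ lines in the plane cover $Z$.
\end{lemma}

First let $d=2$, and scale $Z$ into the interior of $Q$. By compactness, there is a radius $r>0$ such that any $p$ lines miss the closed disc of radius $r$ around some point of $Z$. We decrease $r$ so that these discs are disjoint and lie in $Q$. For $\ell\in A$, let $a_\ell$ be the signed distance to $\ell$. For $h>0$, define
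\[ \rho(\bx,\by):=\sum_{\ell\in A}\frac1h\int_{-h}^h\delta_{\{a_\ell\ge b\}}(\bx,\by)\,db,\qquad f(\bx):=\min\Big\{k-1,\ \min_{\bz\in Z}\rho(\bx,\bz)\Big\}. \]
The function $\rho$ is a continuous pseudometric. So $f$ is continuous, vanishes on $Z$, and satisfies $V(f)\le2|A|$ by \eqref{crofton}. If $h$ is small, then a point at distance at least $r$ from $\bz\in Z$ is within distance $h$ of at most one line of $A$ through $\bz$. Hence $f=k-1$ on the boundaries of all discs. A network with $p_1=p$ is constant on one of the discs, so $E_p(f)_\infty\ge(k-1)/2$. Dividing $f$ by $2|A|$ proves the claim.

For $d>2$, let $f$ depend on the first two coordinates only. The bound on $V(f)$ still follows from \eqref{crofton}, and the lower bound follows by restricting the network to a two-dimensional face of $Q$. \qed

\subsection{Proof of Lemma \ref{lem_lines}}

In dual form, the lemma is a lower bound on $\varepsilon$-nets for lines. Such bounds begin with Alon \cite{Alon}. They were improved in \cite{BSol,BSam} by combining random subsets of grids with hypergraph containers, and Hoshen and Samotij \cite{HS} obtained the optimal order for nets taken from the given family. A network may use any line in the plane, so we give a proof for this variant. It also uses random subsets and containers, the latter in the form of Lemma~\ref{lem_container}.

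Set
\[ s:=2k,\qquad c:=10^{-4},\qquad a:=\Big\lceil\frac{p}{2cs^s}\Big\rceil,\qquad N:=2s^sa,\qquad M:=sa,\qquad n:=sN, \]
as well as $\delta:=2^{-15}s^{-2}$ and $\tau:=\delta/(128s)$. We have $k^k\le p^{1/10}$. For large $p$, also $s^s\le k^{3k}$ and $\tau^{-k}\le k^{4k}$. It follows that
\begin{equation}\label{sizes}
p\le cN\le2p,\qquad\tau^kM\ge p^{3/10}.
\end{equation}

\noindent\textbf{Step 1}: The ambient configuration.
For a large number $\Lambda$, let $P$ be the union of the $s^s$ translates
\[ [a]\times[sa]+\sum_{i=1}^s\Lambda^ij_i\cdot(1,i),\qquad (j_1,\ldots,j_s)\in[s]^s . \]
Suppose that a line meets two translates, and let $i$ be the largest position at which their indices differ. If $\Lambda$ is large, the slope of the line is within $1/3$ of $i$. So $i$ is determined by the line, and the line meets at most $s$ translates, in at most $a$ points each. A line that meets only one translate contains at most $sa$ points. Hence every line contains at most $M$ points of $P$. The translates are disjoint, so $|P|=s^{s+1}a^2=NM/2$.

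For $i\in[s]$, the function $x_2-ix_1$ takes at most $2sa$ values on $[a]\times[sa]$ and is not affected by $j_i$. Therefore $P$ is covered by $N$ lines of slope $i$. Choose exactly $N$ such lines for each $i$, and let $U$ be the resulting set of $n$ lines. Every point of $P$ lies on exactly $2k$ lines of $U$.

\medskip\noindent\textbf{Step 2}: Reduction to a decreasing family.
Let $A$ be the set of lines obtained in $N$ independent uniform draws from $U$. Let $Z$ be the set of points of $P$ that lie on at least $k$ lines of $A$. By \eqref{sizes}, $|A|\le2\cdot10^4p$.

For $I\subset[N]$ with $|I|=p$, let $P'$ be the set of points of $P$ that lie on none of the lines drawn at times in $I$. Then $|P'|\ge(1-2c)|P|$. Let $\cI$ be the family of all $S\subset U$ with the following property: the points of $P'$ that lie on at least $k$ lines of $S$ can be covered by at most $p$ lines in the plane, none of which belongs to $S$. This family is closed under taking subsets.

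Suppose that $p$ lines cover $Z$. Choose $I$ such that those among them that belong to $A$ were drawn at times in $I$. Then the other $N-p$ draws form a member of $\cI$. For fixed $I$, these draws are independent of $\cI$, and $N-p\ge N/2=64\tau n/\delta$. Step 3 verifies the hypothesis of Lemma~\ref{lem_container}. The probability that $p$ lines cover $Z$ is then at most
\[ \binom Np e^{-N/256}\le\exp\Big(N\Big(c\ln\frac ec-\frac1{256}\Big)\Big)<1, \]
which proves the lemma.

\medskip\noindent\textbf{Step 3}: The hypothesis of Lemma~\ref{lem_container}.
Let $C\subset U$ with $|C|\ge15n/16$. The lines of $U\setminus C$ have at most $nM/16=k|P|/4$ incidences with $P$. So the set $P''$ of points of $P'$ that lie on at least $k$ lines of $C$ has $|P''|\ge|P|/2$. For each $\bz\in P''$, fix a set $e_\bz$ of $k$ lines of $C$ through $\bz$. For $S\subset C$, put $Z_S:=\{\bz\in P'':e_\bz\subset S\}$. Call $S$ \emph{typical} if
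\begin{enumerate}[label=(\alph*)]
\item $|S|\le2\tau n$ and $|Z_S|\ge\tau^kNM/8$;
\item every line contains at most $2\tau^{k-1}M$ points of $Z_S$, and every line not in $S$ contains at most $2\tau^kM$.
\end{enumerate}
We claim that the random set $S=C_\tau$ is typical with probability at least $1/2$ when $p$ is large. The bound on $|S|$ follows from Chernoff's inequality. We have $\E|Z_S|\ge\tau^kNM/4$. Two sets $e_\bz$ share at most one line, so the variance of $|Z_S|$ is at most $(1+kM\tau^{k-1})\E|Z_S|$. This is $o((\E|Z_S|)^2)$, and Chebyshev's inequality gives (a).

For a fixed line $\ell$, the sets $e_\bz\setminus\{\ell\}$ with $\bz\in\ell\cap P''$ are disjoint. Hence $|\ell\cap Z_S|$ is stochastically dominated by a binomial variable with parameters $(M,\tau^{k-1})$. The number of $\bz\in\ell\cap Z_S$ with $\ell\notin e_\bz$ is dominated by one with parameters $(M,\tau^k)$, and it equals $|\ell\cap Z_S|$ if $\ell\notin S$. Only the at most $|P|^2\le N^4$ lines through two points of $P$ need to be considered. By Chernoff's inequality and \eqref{sizes}, (b) fails with probability at most $2N^4\exp(-p^{3/10}/3)$. This proves the claim.

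Now let $S$ be typical and $S'\in\cI$. If a point $\bz\in Z_S$ lies on no line of $S\setminus S'$, then $e_\bz\subset S'$. It is then covered by one of the at most $p$ lines that certify $S'\in\cI$. That line belongs neither to $S'$ nor to $S\setminus S'$. Consequently,
\[ \tau^kNM/8\le2\tau^{k-1}M\,|S\setminus S'|+2\tau^kMp . \]
Since $p\le N/32$, we get $|S\setminus S'|\ge\tau N/32$. Together with $|S|\le2\tau n$, this gives $|S\setminus S'|\ge u\sqrt{|S|}$ for $u^2:=\tau n/(2^{11}s^2)=16\delta\tau n$. Lemma~\ref{lem_talagrand} yields
\[ \PP(C_\tau\in\cI)\le2e^{-4\delta\tau n}<e^{-2\delta\tau n} \]
for large $p$, because $\delta\tau n\to\infty$. \qed

\section{Proofs of Section \ref{sec_depth}}\label{app_depth}

\begin{proof}[Proof of Theorem \ref{thm_depth}]
We keep the first layer of $g$. Its output $\bb\in\{0,1\}^p$ takes at most $\sum_{i\le d}\binom pi\le p^d$ values on $Q$. Fix a prime $r\in[4p,8p]$ and identify $\F_r$ with $\{0,\ldots,r-1\}$. Up to an error $2r^{-K}\|g\|_\infty\le p^{-K}\|g\|_\infty$, the value of $g$ is an affine function of $K$ digits in base $r$, which depend only on $\bb$. It remains to compute these digits.

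A \emph{register} holding $u\in\F_r$ is the group of neurons $\I(u\ge i)$, $i\in[r-1]$. Every real function of $u$ is an affine function of these neurons. Bits, and hence registers, can be copied to the next layer.

\medskip\noindent\textbf{Step 1}: Two operations that each take two layers of width $O(r)$.

The first is a \emph{lookup}. It computes a register holding $T(u,v)$ from registers holding $u$ and $v$, for an arbitrary table $T:\F_r^2\to\F_r$. For each $u$, choose a permutation $\pi_u$ of $\{0,\ldots,r-1\}$ such that $i\mapsto T(u,\pi_u(i))$ is non-decreasing. The first layer copies $u$ and computes $\I(\pi_u(i)\ge v)$ and $\I(\pi_u(i)\ge v+1)$ for all $i$. Then
\[ \pi_u^{-1}(v)=\sum_{i=0}^{r-1}i\,\big(\I(\pi_u(i)\ge v)-\I(\pi_u(i)\ge v+1)\big) \]
is an affine function of this layer. The second layer computes
\[ \I\big(T(u,v)\ge w\big)=\I\big(\pi_u^{-1}(v)\ge|\{v':T(u,v')<w\}|\big),\qquad w\in[r-1]. \]

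The second operation computes a register holding $\mathbf a^\top\bb$ modulo $r$, for fixed $\mathbf a\in\{0,\ldots,r-1\}^p$. The first layer copies $\bb$ and computes $\I(\mathbf a^\top\bb\ge ir)$ for $i\in[r-1]$. Since $\mathbf a^\top\bb<r^2$, the remainder is an affine function of this layer. The second layer writes it into a register.

\medskip\noindent\textbf{Step 2}: A set $B$ of at most $p^2$ patterns.

Let $h_1,h_2:\F_r^p\to\F_r^2$ be independent uniform linear maps, and put $B_z:=\{\bb\in B:h_1(\bb)=z\}$. Since $|B|\le r^2/16$, the map $(h_1,h_2)$ fails to be injective on $B$ with probability at most $|B|^2/r^4\le1/256$. Moreover, $\E\sum_z|B_z|^2\le|B|+|B|^2/r^2\le r^2/8$. We can thus fix $h_1,h_2$ such that $(h_1,h_2)$ is injective on $B$ and $\sum_z|B_z|^2<r^2$.

Go through the sets $B_z$ in order of non-increasing size. For each, choose $\Delta(z)\in\F_r^2$ such that $h_2(B_z)+\Delta(z)$ avoids the sets placed earlier. This is possible, because the number of forbidden shifts is at most $|B_z|\sum_{z'\text{ earlier}}|B_{z'}|\le\sum_{z'}|B_{z'}|^2<r^2$. The map
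\[ \iota(\bb):=h_2(\bb)+\Delta(h_1(\bb))\in\F_r^2 \]
is then injective on $B$, so each digit is a function of $\iota(\bb)$ on $B$.

Two layers compute the four registers for $h_1(\bb)$ and $h_2(\bb)$. Three rounds of parallel lookups then compute $\Delta(h_1(\bb))$, the sum $\iota(\bb)$, and the $K$ digits. These are eight layers of width $O(Kp)$. Together with the first layer, this settles the case $d=2$.

\medskip\noindent\textbf{Step 3}: The case $d\ge3$.

Order the patterns by the key $\sum_i2^ib_i$, and split them into at most $p^{d-2}$ consecutive groups of size at most $p^2$. We process the groups in increasing order, carrying along $\bb$ and $K$ registers $\by$, which are initially zero. For the current group, Step 2 produces digits $\by'$. One further neuron computes the bit $\chi$ that indicates whether the key of $\bb$ is at least the smallest key of the group. Three rounds of lookups replace $\by$ by $\by+\chi(\by'-\by)$ in $\F_r^K$. At the end, $\by$ comes from the last group with $\chi=1$, which is the group containing $\bb$. The depth is at most $1+14p^{d-2}\le15p^{d-2}$.
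\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_depth}]
Each of (b), (c) and (d) implies $E_p(f)_q\lesssim p^{-\alpha}$, and hence (a) by Corollary~\ref{cor_spaces}. Conversely, (a) gives networks $g_p$ with $p_1=p$ and error $\lesssim p^{-\alpha}$. After truncating their values, we may assume that $\|g_p\|_\infty\le\|f\|_\infty$. Theorem~\ref{thm_depth} with $K=\lceil\alpha\rceil$ gives networks with the same rate, width $O(p)$ and depth at most $15p^{d-2}$. For $d=2$, they have depth $9$ and $O(p)$ neurons. Rescaling $p$ by a constant yields (b), (c) and (d).
\end{proof}

\section{Proof of Proposition \ref{prop_saddle}}\label{app_saddle}

Write $\bx=(\bu,x_3)$ with $\bu\in[-1,1]^2$. The decision boundaries are the graphs of $\phi_1(\bu)=|\bu|^2/4$ and $\phi_2(\bu)=u_1u_2/2$. Let $0<\varepsilon\le1/4$. A uniform point lies within vertical distance $\varepsilon$ of the graph with probability $\varepsilon$.

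\medskip\noindent\textbf{Step 1}: Lower bounds on the modulus.
Let $\bX$ be uniform. If it lies within vertical distance $\varepsilon$ of the graph, let $\bY$ be its vertical reflection in the graph. Otherwise, let $\bY=\bX$. Then $\bY$ is uniform and $\E|f_i(\bX)-f_i(\bY)|=\varepsilon$. A vertical plane never separates $\bX$ and $\bY$. A plane $x_3=\ell(\bu)$ can do so only above the set $\{|\phi_i-\ell|\le\varepsilon\}$.

For $i=1$, this set lies in an annulus or a disc of area at most $8\pi\varepsilon$. For $i=2$, it has the form $\{|(u_1-a)(u_2-b)-c|\le2\varepsilon\}$, and its area is at most
\[ \int_{-1}^1\min\Big\{2,\frac{4\varepsilon}{|u_1-a|}\Big\}\,du_1\lesssim\varepsilon\log(1/\varepsilon), \]
uniformly in $a,b,c$. Hence $\omega(f_1,t)_1\gtrsim t$ and $\omega(f_2,t)_1\gtrsim t/\log(1/t)$ for small $t$.

\medskip\noindent\textbf{Step 2}: Upper bounds on the modulus.
Call a pair \emph{distant} if one point lies at least $\varepsilon$ above the graph and the other at least $\varepsilon$ below it. Suppose that some probability measure $\mu$ satisfies $\rho_\mu\ge2t$ on all distant pairs. Averaging \eqref{admissible} over $\mu$ shows that distant pairs contribute at most half of $\E|f_i(\bX)-f_i(\bY)|$. The other pairs contribute at most $2\varepsilon$. Therefore $\omega(f_i,t)_1\le4\varepsilon$.

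Let $\mu_0$ be uniform on the halfspaces $\{x_j\ge b\}$ with $j\in[3]$ and $b\in[-1,1]$, so that $\rho_{\mu_0}(\bx,\by)=\|\bx-\by\|_1/6$. Distant pairs satisfy $\|\bx-\by\|_1\ge2\varepsilon$. This gives $\omega(f_1,t)_1\lesssim t$.

For $f_2$, let $\mu_1$ be uniform on the halfspaces
\[ H_{ab}:=\big\{\bx:\ 2x_3-x_1x_2+(x_1-a)(x_2-b)\ge0\big\},\qquad(a,b)\in[-2,2]^2 . \]
The quadratic terms cancel, so these are indeed halfspaces. Let $F(\bx)$ be the area of $\{(a,b):\bx\in H_{ab}\}$. The parameters with $(x_1-a)(x_2-b)\ge0$ have area $8+2x_1x_2$. Those with $-\varepsilon\le(x_1-a)(x_2-b)<0$ have area at least $\varepsilon\ln(1/\varepsilon)$. If $\bx$ lies at least $\varepsilon$ above the graph and $\by$ lies below it, then
\[ F(\bx)\ge8+2x_1x_2+\varepsilon\ln(1/\varepsilon),\qquad F(\by)\le8+2y_1y_2 . \]
With $\mu:=(\mu_0+\mu_1)/2$, we obtain
\[ \varepsilon\ln(1/\varepsilon)\le F(\bx)-F(\by)+2\|\bx-\by\|_1\le16\rho_{\mu_1}(\bx,\by)+12\rho_{\mu_0}(\bx,\by)\le32\rho_\mu(\bx,\by). \]
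Thus $\omega(f_2,\varepsilon\ln(1/\varepsilon)/64)_1\le4\varepsilon$, that is, $\omega(f_2,t)_1\lesssim t/\log(1/t)$.

Both moduli satisfy $\omega(f_i,2t)_1\lesssim\omega(f_i,t)_1$, so the rates follow from Theorem~\ref{thm_main}. \qed

\section{Auxiliary lemmas}

\begin{lemma}[Volumetric Helly theorem, Theorem 1.1 of \cite{Naszodi}]\label{lem_helly}
There is a universal constant $C_0\ge1$ such that the following holds with $h_d:=C_0e^dd^{2d}$. If the intersection of a finite family of bounded convex sets in $\R^d$ has volume $v>0$, then some subfamily with at most $2d$ members has an intersection of volume at most $h_dv$.
\end{lemma}

\begin{lemma}[$\varepsilon$-net theorem, \cite{HW,BEHW}]\label{lem_net}
Let $\mu$ be a probability measure on a finite set, let $\mathcal R$ be a family of subsets with VC dimension at most $v\ge1$, and let $0<t<1$. Then some set of at most $Cvt^{-1}\log(2/t)$ elements meets every $R\in\mathcal R$ with $\mu(R)\ge t$. The constant $C$ is universal.
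\end{lemma}

For a finite set $C$, we denote by $C_\tau$ the random subset that contains each element independently with probability $\tau$. The next lemma is Talagrand's convex distance inequality, applied with equal weights on the elements of $S$.

\begin{lemma}[Theorem 4.1.1 of \cite{Talagrand}]\label{lem_talagrand}
Let $\mathcal G$ and $\cI$ be families of subsets of a finite set $C$, and let $u>0$. If $|S\setminus S'|\ge u\sqrt{|S|}>0$ for all $S\in\mathcal G$ and $S'\in\cI$, then $\PP(C_\tau\in\mathcal G)\,\PP(C_\tau\in\cI)\le e^{-u^2/4}$.
\end{lemma}

The last lemma and its proof adapt Theorem B and Proposition 2.2 of Campos and Samotij \cite{CSam}.

\begin{lemma}\label{lem_container}
Let $\cI$ be a family of subsets of an $n$-element set $U$ that is closed under taking subsets, and let $\tau,\delta\in(0,1/2]$. Suppose that $\PP(C_\tau\in\cI)<e^{-2\delta\tau n}$ for all $C\subset U$ with $|C|\ge15n/16$. If $T\ge64\tau n/\delta$, then $T$ independent uniform draws from $U$ form a member of $\cI$ with probability at most $e^{-T/128}$.
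\end{lemma}

\begin{proof}
Put $\psi(S):=\PP(S\cup U_\tau\in\cI)$. For $S\in\cI$, we have $\psi(S)\ge(1-\tau)^n\ge e^{-2\tau n}$. Fix $S\in\cI$ and let
\[ C:=\big\{u\in U:\ \psi(S\cup\{u\})\ge(1-\delta)\psi(S)\big\}. \]
Let $W$ be distributed as $C\cap U_\tau$, conditioned on $S\cup U_\tau\in\cI$. Then $W\in\cI$, and each $u\in C$ satisfies $\PP(u\in W)=\tau\psi(S\cup\{u\})/\psi(S)\ge(1-\delta)\tau$.

The conditioning event is decreasing. Hence the conditional probability of $u\in W$, given the status of any other elements, is at most $\tau$. For $a\in[0,\tau]$, convexity bounds the Kullback--Leibler divergence of Bernoulli$(a)$ from Bernoulli$(\tau)$ by $(1-a/\tau)\ln\frac1{1-\tau}\le2(\tau-a)$. By the chain rule, the divergence of $W$ from $C_\tau$ is at most $2\delta\tau n$. Since $W\in\cI$, this implies $\PP(C_\tau\in\cI)\ge e^{-2\delta\tau n}$. The hypothesis gives $|C|<15n/16$.

Now make the draws one at a time, and let $S$ be the set drawn so far. Call the next draw a success if $S\notin\cI$, or if it falls outside the set $C$ associated with $S$. Given the past, this has probability at least $1/16$. If the final set lies in $\cI$, then every success has multiplied $\psi$ by less than $1-\delta$, and no draw has increased it. There are then at most $2\tau n/\delta\le T/32$ successes. By Chernoff's inequality, this has probability at most $e^{-T/128}$.
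\end{proof}

\end{document}
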